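# Sharp Joint Minimaxity for Regret and Redundancy: The Optimal Remainder and a Threshold at Alphabet Size $n^{1/3}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—For memoryless sources on a fixed alphabet of size $m$, Xie and Barron showed that one strategy can be asymptotically minimax for both worst case regret and expected regret (redundancy). How fast can such a strategy approach the two minimax values? Which strategy is fastest? And how large may the alphabet be?**

**We answer these questions for $2\le m=o(n)$, where $n$ is the sequence length, in terms of an explicit scale $\sigma$ of order $m^{3/2}/\sqrt n$. The minimax redundancy equals the minimax regret minus $(m-1)/2$ plus $(\kappa+o(1))\sigma$, for a universal constant $\kappa$. A strategy that is asymptotically minimax for both criteria exists if and only if $m=o(n^{1/3})$. Every such strategy exceeds the two minimax values by at least**

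$$(\sqrt e-1-o(1))\,\sigma\qquad\text{and}\qquad(\sqrt e-1-\kappa-o(1))\,\sigma$$

**respectively. One strategy attains both bounds: multiply the maximized likelihood by $\sqrt e$ for each unseen symbol, and normalize. The order $\sigma$ is also attained by a modified Jeffreys prior, and by a sequential rule that uses $O(nm^2)$ operations. When $m/n^{1/3}\to\infty$, serving both criteria costs exactly one bit in the limit.**

***Index Terms*—Jeffreys' prior, large alphabets, minimax redundancy, minimax regret, multinomial channel.**

## I. Introduction

We consider the assignment of probabilities to sequences $x^n=(x_1,\dots,x_n)$ from the alphabet $\{1,\dots,m\}$. A strategy is a probability mass function $q$ on such sequences, and its conditionals define a code, a gambling scheme, and a predictor. We compare it with the memoryless sources $p_\theta$, where $\theta$ ranges over the whole probability simplex, by two criteria:

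$$r(q)=\max_{x^n}\log\frac{p_{\hat\theta}(x^n)}{q(x^n)},\qquad R(q)=\max_\theta D(p_\theta\|q).$$

Here $\hat\theta$ is the maximum-likelihood estimate and logarithms are natural. The minima over $q$ are the minimax regret $r_n$ and the minimax redundancy $R_n$. We call a sequence of strategies *jointly minimax* if both excesses

$$A(q)=r(q)-r_n,\qquad B(q)=R(q)-R_n$$

tend to zero.

Put $d=m-1$ and

$$L_n=\frac d2\log\frac n{2\pi}+\log\frac{\Gamma(1/2)^m}{\Gamma(m/2)}.\tag{1}$$

For fixed $m$, the main theorem of Xie and Barron [20, Theorem 2] gives $r_n=L_n+o(1)$. It shows that Jeffreys' mixture is asymptotically maximin but not minimax, and that a modified prior has both properties. By [19], the modified mixture is jointly minimax. The normalized maximum likelihood is not, although it has $A=0$. The best rate obtained in [20] for the worst case regret is about $n^{-1/3}$, and the optimal rate is left undetermined [20, Remark 2].

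We determine the optimal rate for jointly minimax strategies, with exact constants for both criteria, and the alphabet sizes for which such strategies exist. The answers use the scale

$$\sigma=m\rho,\qquad \rho=\sqrt{\frac2n}\;\frac{\Gamma(m/2)}{\Gamma((m-1)/2)}.\tag{2}$$

The ratio of $\sigma$ to $m^{3/2}/\sqrt n$ lies between positive constants, and it tends to one if $m\to\infty$. The optimal strategy is

$$q^\circ(x^n)\ \propto\ p_{\hat\theta}(x^n)\,e^{U/2},\tag{3}$$

where $U$ is the number of symbols that do not occur in $x^n$.

The worst case value is well understood. Shtarkov [13] gave its exact form, and Szpankowski [14] expanded it for fixed $m$. Orlitsky and Santhanam [10] and Szpankowski and Weinberger [15] treated growing alphabets. As for strategies, Watanabe and Roos [18] showed that a single Dirichlet prior depending on $n$ is asymptotically minimax, and that dependence on $n$ is necessary. Barron, Roos, and Watanabe [2] represented the normalized maximum likelihood as a signed mixture. Yang and Barron [21] studied it through independent tilted counts, a device we also use. Takeuchi and Barron [16] extended the mixture approach to general smooth families.

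Less is known about redundancy. For fixed $m$, Xie and Barron [19] proved $R_n=L_n-d/2+o(1)$. For growing alphabets, see Shamir [12] for the leading order. Since $R_n$ is the capacity of the multinomial channel, it has recently been bounded by Favano *et al.* [5] for $m=2$ and by Baniasadi *et al.* [1] for general $m$. Their bounds make the remainder in [19] explicit, but do not identify the next term. Joint growth of $m$ and $n$ is proposed as a problem in [1]. To our knowledge, the term of order $\sigma$ in $R_n$ and the lower bounds for jointly minimax strategies are new even for $m=2$.

Section II gives a finite-sample bound for a class of strategies that includes (3). The main theorem is stated in Section III and proved in Section IV. Section V supplies the modified prior and the fast sequential rule, and Section VI gives applications. The supporting lemmas are in the Appendix.

## II. Preliminaries

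In asymptotic statements, $n\to\infty$ and $m=m_n$ satisfies $2\le m=o(n)$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $m$. For a prior $W$, write $p_W=\int p_\theta\,W(d\theta)$ and $I(W)=\int D(p_\theta\|p_W)\,W(d\theta)$. We use the following known results.

*Theorem 0:*

a) ([13], [20, Theorem 0].) Let $c_{n,m}=\sum_{x^n}p_{\hat\theta}(x^n)$ and $q^*=p_{\hat\theta}/c_{n,m}$. Then $r_n=\log c_{n,m}$ and $A(q)=\max\log(q^*/q)$. In particular, $q\ge e^{-A(q)}q^*$. A sequence of strategies is asymptotically maximin exactly when $D(q\|q^*)\to0$.

b) (Redundancy–capacity theorem, see [4].) For all $W$ and $q$,

$$R(q)\ge\int D(p_\theta\|q)\,W(d\theta)=I(W)+D(p_W\|q).\tag{4}$$

Moreover $R_n=\max_W I(W)$, and the mixture $\bar q$ of a maximizing prior has $R(\bar q)=R_n$. Hence $D(\bar q\|q)\le B(q)$.

Let $T_i$ be the count of symbol $i$ in $x^n$. A nonnegative sequence $a=(a_k)_{k\ge0}$ defines the *product strategy*

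$$q_a(x^n)=\frac{\prod_{i=1}^m T_i!\,a_{T_i}}{n!\,Z_{n,m}(a)},\qquad Z_{n,m}(a)=\sum_{t_1+\dots+t_m=n}\ \prod_{i=1}^m a_{t_i}.\tag{5}$$

Expectation under $q_a$ is written $E_a$. The sequences

$$w_k=\frac{k^ke^{-k}}{k!},\qquad v_k=\frac{\Gamma(k+1/2)}{\sqrt{2\pi}\,k!}\tag{6}$$

give $q^*$ and Jeffreys' mixture $q_J$ respectively, and $c_{n,m}=Z_{n,m}(w)/w_n$. The strategy $q^\circ$ corresponds to the sequence $w^\circ$ obtained by replacing $w_0=1$ with $\sqrt e$.

We shall need

$$v_k<w_k\le\Big(1+\frac1{2k}\Big)v_k\quad(k\ge1),\qquad\sum_{k\ge0}(w_k-v_k)=\frac13.\tag{7}$$

To verify this, let $\psi=\Gamma'/\Gamma$. Concavity gives $\psi(x+1/2)>\int_x^{x+1}\psi=\log x$. Thus $\log(w_k/v_k)$, whose derivative in $k$ is $\log k-\psi(k+1/2)$, decreases from the value $\frac12\log2$ at $k=0$. By Stirling's formula it tends to zero and is at most $\frac12-k\log(1+\frac1{2k})\le\frac1{8k}$. The sum in (7) follows from $\sum v_kz^k=(2(1-z))^{-1/2}$ and the classical expansion $\sum w_kz^k=(2(1-z))^{-1/2}+\frac13+o(1)$ as $z\uparrow1$ (see [14], [15]).

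Call a nonnegative sequence $a$ *regular* if $|a_k-w_k|\le M(k+1)^{-3/2}$ for some $M$ and all $k$. By (7), $v$ is regular.

Set $\Lambda(a)=\log(Z_{n,m}(a)/Z_{n,m}(w))$. If $a_k=w_ke^{\varphi_k}$, then

$$\log\frac{q_a(x^n)}{q^*(x^n)}=\sum_i\varphi_{T_i}-\Lambda(a).\tag{8}$$

For $T\sim\mathrm{Binomial}(n,\lambda/n)$ and $K\sim\mathrm{Poisson}(\lambda)$, define

$$f_n(\lambda)=\frac{1-\lambda/n}2-E\,T\log\frac T\lambda,\qquad f(\lambda)=\frac12-E\,K\log\frac K\lambda,$$

with $f_n(0)=f(0)=1/2$. Since $\log(p_{\hat\theta}/p_\theta)=\sum_iT_i\log(T_i/n\theta_i)$ and $\sum_i(1-\theta_i)=d$, equation (8) yields

$$D(p_\theta\|q_a)=r_n-\frac d2+\Lambda(a)+\sum_i\big(f_n(n\theta_i)-E_\theta\varphi_{T_i}\big).\tag{9}$$

*Theorem 1:* If $a_k\ge w_k^\circ$ for every $k$, then for all $n\ge1$ and $m\ge2$,

$$r(q_a)\le r_n+\Lambda(a),\qquad R(q_a)\le r_n-\frac d2+\Lambda(a).$$

*Proof:* Here $\varphi\ge0$ and $\varphi_0\ge1/2$. The first bound follows from (8). Lemma 1 gives $f_n(n\theta_i)\le\frac12(1-\theta_i)^n\le E_\theta\varphi_{T_i}$, so the second follows from (9). □

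## III. Main Result for Joint Minimaxity on the Simplex

Write $P(k|\lambda)=e^{-\lambda}\lambda^k/k!$ and $P\varphi(\lambda)=\sum_kP(k|\lambda)\varphi_k$. A real sequence $\varphi$ is *feasible* if it has finite support and $P\varphi\ge f$ on $[0,\infty)$. Define

$$F(\varphi)=\sum_kw_k(e^{\varphi_k}-1),\qquad\kappa=\inf_{\varphi\text{ feasible}}F(\varphi).\tag{10}$$

Lemma 4 gives a dual formula for $\kappa$ and shows that $0.29<\kappa<0.63<\sqrt e-1$. We also set

$$h(x,y)=x\log\frac xy-x+y\ge0,\qquad H(a)=\sum_kh(a_k,w_k).$$

The cost of serving both criteria is $\Delta_n=\min_q\max\{A(q),B(q)\}$.

*Theorem 2:* Let $2\le m=o(n)$.

a) *(Values.)* The minimax values satisfy

$$r_n=L_n+\big(\tfrac13+o(1)\big)\sigma,\qquad R_n=r_n-\frac d2+(\kappa+o(1))\sigma.\tag{11}$$

Jeffreys' mixture has $A(q_J)=\frac d2\log2-(\frac13+o(1))\sigma$ and $D(q_J\|q^*)=(H(v)+o(1))\sigma$, where $0<H(v)<\infty$. Thus it is asymptotically maximin if and only if $m=o(n^{1/3})$.

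b) *(Strategies.)* The strategy (3) satisfies

$$A(q^\circ)=(\sqrt e-1+o(1))\sigma,\qquad B(q^\circ)=(\sqrt e-1-\kappa+o(1))\sigma.\tag{12}$$

Section V gives a mixture $\tilde q$ with a modified Jeffreys prior, and a strategy $q'$ that can be computed sequentially in $O(nm^2)$ arithmetic operations. For each of $q^\circ,\tilde q,q'$, the quantities $A$, $B$, and $D(\cdot\|q^*)$ are $O(\sigma)$. All three are therefore jointly minimax and asymptotically maximin when $m=o(n^{1/3})$.

c) *(Optimality.)* If $m=o(n^{1/3})$, every jointly minimax sequence of strategies satisfies

$$A(q)\ge(\sqrt e-1-o(1))\sigma,\qquad B(q)\ge(\sqrt e-1-\kappa-o(1))\sigma.\tag{13}$$

In particular, $\Delta_n=(\sqrt e-1+o(1))\sigma$.

d) *(Threshold.)* We have $\Delta_n\to0$ if and only if $m^3/n\to0$, and $\Delta_n\to\log2$ if and only if $m^3/n\to\infty$. In the latter case, uniformly in $q$,

$$e^{-A(q)}+e^{-B(q)}\le1+o(1).\tag{14}$$

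This tradeoff is attained by the mixtures $\alpha q^*+(1-\alpha)\bar q$, $0<\alpha<1$.

*Remark 1:* The expansion of $r_n$ is known [14], [15], and the term $\frac d2\log2$ appears in [20]. They are included for comparison. For fixed $m$, parts a) and b) recover the minimax and maximin conclusions of [20, Theorem 2], with a different modified prior and with remainder $O(n^{-1/2})$. Part c) shows that no jointly minimax strategy, Bayes or otherwise, has a smaller order of excess.

*Remark 2:* Below the threshold, one strategy attains both bounds in (13). Among jointly minimax strategies there is therefore no tradeoff at order $\sigma$. The performance of this strategy can be stated without $\kappa$: both $r(q^\circ)$ and $R(q^\circ)+d/2$ equal

$$L_n+\big(\sqrt e-\tfrac23+o(1)\big)\sigma.$$

*Remark 3:* The scale $\sigma$ is asymptotic to the expected number of unseen symbols under $q^*$. A source on a face of the simplex has one parameter fewer, so maximum likelihood overfits it by half a nat less. Minimax redundancy accordingly demands $\sqrt e$ times as much probability on the faces as minimax regret does. This demand can be met at vanishing cost only while $\sigma\to0$.

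*Remark 4:* Up to a constant, the code length $\log1/q^\circ$ is $n$ times the Miller–Madow entropy estimate [9]. Lemma 1 uses a digamma identity familiar in entropy estimation, see Schürmann [11]. Output laws with adjusted mass at zero, or with digamma weights, have been used to bound the capacity of the Poisson channel [8], [3].

*Remark 5:* We have no closed form for $\kappa$. For $\tilde q$ and $q'$ we claim the optimal order but not the optimal constant. When $m^3/n$ has a finite positive limit, part d) keeps $\Delta_n$ away from $0$ and $\log 2$ but does not evaluate it. Our strategies depend on $n$, as they must by [18].

## IV. Proof of the Main Theorem

A measure $\nu$ on $[0,\infty)$ has Poisson weights $a_k=\int P(k|\lambda)\,\nu(d\lambda)$. Call $\nu$ regular if these weights are regular. For example, $\nu_J(d\lambda)=(2\pi\lambda)^{-1/2}d\lambda$ has weights $v$. Put

$$J(\nu)=\int f\,d\nu-H(a).$$

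Lemma 3 associates with each regular $\nu$ a prior $W_\nu$ whose mixture is $q_a$. Lemma 2 states that every regular sequence satisfies

$$\Lambda(a)=\sigma\Big(\sum_k(a_k-w_k)+o(1)\Big).\tag{15}$$

### A. The Minimax Values

Call a feasible $\varphi$ *strictly feasible* if $P\varphi>f$ everywhere. For regular $\nu$ and strictly feasible $\varphi$, we have the chain

$$\begin{aligned}r_n-\frac d2+(J(\nu)+o(1))\sigma&=I(W_\nu)\le R_n\le R(q_{we^\varphi})\\&\le r_n-\frac d2+(F(\varphi)+o(1))\sigma.\end{aligned}\tag{16}$$

The equality is Lemma 3. The last inequality follows from (9), (15), and Lemma 5. By Lemma 4, both $J(\nu)$ and $F(\varphi)$ can be made arbitrarily close to $\kappa$. This proves the formula for $R_n$.

The generating function of $v$ gives $Z_{n,m}(v)=2^{-m/2}\Gamma(n+m/2)/(\Gamma(m/2)\,n!)$. By Stirling's formula,

$$r_n+\Lambda(v)=\log\frac{Z_{n,m}(v)}{w_n}=L_n+O(m^2/n).$$

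Now $m^2/n=o(\sigma)$, and $\Lambda(v)=-(\frac13+o(1))\sigma$ by (7) and (15). This proves the formula for $r_n$.

By (8), $A(q_J)=\Lambda(v)+\max\sum_i\log(w_{T_i}/v_{T_i})$. A constant sequence shows that the maximum is at least $\frac d2\log2$. It is at most $\frac d2\log2+O(m/n)$, because some count is at least $n/m$.

Finally, for positive regular $a$, equation (8) and Lemma 2 give

$$D(q_a\|q^*)=m\,E_a\log\frac{a_{T_1}}{w_{T_1}}-\Lambda(a)=(H(a)+o(1))\sigma,\tag{17}$$

with $H(a)$ finite. Taking $a=v$ completes part a).

### B. The Strategies

Let $a\ge w^\circ$ be regular. By Theorem 1, (11), (15), and (17), the quantities $A(q_a)$, $B(q_a)$, and $D(q_a\|q^*)$ are $O(\sigma)$. This covers $q^\circ$ and the two strategies of Section V.

For $q^\circ$, (15) gives $\Lambda(w^\circ)=(\sqrt e-1+o(1))\sigma$. The first bound of Theorem 1 is attained at any sequence with $U=0$. The second is attained up to $O(m^2/n)$ at the uniform $\theta$, where Lemma 1 shows that each summand in (9) is $O(m/n)$. This proves (12).

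### C. Lower Bounds Below the Threshold

Suppose that $\sigma\to0$ and that $q$ is jointly minimax. Let $T_{\min}=\min_iT_i$. Apply (15) to a regular $a$, and to the same sequence with its first $k$ entries set to zero. This gives $q_a(T_{\min}\ge k)=\exp\{-\sigma(\sum_{j<k}a_j+o(1))\}$. Hence, for each fixed $k$,

$$q_a(T_{\min}=k)=(a_k+o(1))\sigma.\tag{18}$$

We first bound the mass $u=q(U\ge1)$ on the faces. The measures $q_i=q\,1_{\{T_i=0\}}/U$ have masses $u_i$ that sum to $u$. Choose $i$ with $u_i\le u/m$. We have $u_i>0$ because $R(q)$ is finite.

Let $W$ be Jeffreys' prior on the face $\theta_i=0$. Lemmas 2 and 3, applied with $m-1$ symbols, give

$$I(W)=\log c_{n,m-1}-\frac{m-2}2+O(\sigma),\qquad E_{p_W}\log U\le E_{p_W}(U-1)=O(\sigma).$$

When $m=2$ these relations hold trivially, with no error term. Lemma 2 also gives $c_{n,m-1}/c_{n,m}\sim\rho$. Since $q=Uq_i$ on $\{T_i=0\}$, the identity in (4), applied to $q_i/u_i$, shows that

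$$R(q)\ge I(W)-\log u_i-E_{p_W}\log U\ge r_n-\frac d2+\frac12+\log\frac\sigma u-o(1).$$

On the other hand, $R(q)=r_n-d/2+o(1)$ by (11). Therefore

$$u\ge(\sqrt e-o(1))\sigma.\tag{19}$$

Off the faces we have $1-u\ge e^{-A(q)}q^*(U=0)=e^{-A(q)-(1+o(1))\sigma}$. Thus $A(q)\ge u-(1+o(1))\sigma$, and (19) gives the first bound in (13).

For the second bound we use a prior that avoids the faces. Fix $\tau>0$, let $\nu$ be the restriction of $\nu_J$ to $(\tau,\infty)$, and let $a$ be its weights. Then $0<v_k-a_k\le C\tau^k/k!$, so $a$ is regular and $a_k<w_k^\circ$. For each fixed $k$,

$$q(T_{\min}=k)\ge(w_k^\circ-o(1))\sigma.$$

For $k=0$ this is (19). For $k\ge1$ it follows from (18) and $q\ge e^{-A(q)}q^*$.

Apply data processing with the statistic $T_{\min}$. The function $h(x,y)$ is nonnegative, homogeneous of degree one, and increasing in $y$ for $y\ge x$. So for each fixed $k_0$,

$$D(q_a\|q)\ge\sigma\Big(\sum_{k\le k_0}h(a_k,w_k^\circ)-o(1)\Big).$$

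The sum over all $k$ equals $H(a)+\sqrt e-1-a_0/2$. Use (4) with the prior $W_\nu$, apply Lemma 3, and let $k_0\to\infty$. The terms $H(a)$ cancel, leaving

$$\liminf\frac{R(q)-r_n+d/2}\sigma\ge\sqrt e-1-\frac{a_0}2+\int_\tau^\infty f\,d\nu_J.$$

The last two terms vanish as $\tau\to\infty$, since $|f(\lambda)|\le C/(1+\lambda)$. With (11), this proves the second bound in (13).

By (12), a strategy attaining $\Delta_n$ is jointly minimax. The formula for $\Delta_n$ now follows from (12), (13), and $\kappa>0$.

### D. The Threshold

Multiplying $a_0$ by $e^t$ in (15) shows that, for regular $a$ and fixed real $t$,

$$E_ae^{tU}=\exp\{\sigma(a_0(e^t-1)+o(1))\}.\tag{20}$$

Given $\eta>0$, take a strictly feasible $\varphi$ with $F(\varphi)<\kappa+\eta$, and put $a=we^\varphi$. Feasibility at $\lambda=0$ gives $a_0\ge\sqrt e$. By (16) and Theorem 0, for large $n$,

$$D(\bar q\|q_a)\le B(q_a)\le\eta\sigma.\tag{21}$$

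The case $\sigma\to0$ is settled. By passing to subsequences, it suffices to treat $\sigma\to\sigma_0\in(0,\infty)$ and $\sigma\to\infty$. Let $V$ denote total variation distance. We use Pinsker's inequality $V\le\sqrt{D/2}$ and the Bretagnolle–Huber inequality $V\le1-\frac12e^{-D}$ [17, Ch. 2].

*Case $\sigma\to\sigma_0$.* Suppose that $q$ is jointly minimax along a subsequence. Then $V(q^*,q)\le1-e^{-A(q)}\to0$ and $V(\bar q,q)\le\sqrt{B(q)/2}\to0$. By (21), $\limsup V(q^*,q_a)\le\sqrt{\eta\sigma_0/2}$. But (20) gives

$$V(q^*,q_a)\ge E_w2^{-U}-E_a2^{-U}\ge e^{-\sigma_0/2}-e^{-\sqrt e\,\sigma_0/2}-o(1).$$

For small $\eta$ this is a contradiction. Hence $\liminf\Delta_n>0$.

In the other direction, $D(\bar q\|q^\circ)\le B(q^\circ)=O(1)$. The variational inequality for relative entropy and (20) give

$$E_{\bar q}U\le D(\bar q\|q^\circ)+\log E_{w^\circ}e^U=O(1).$$

By (8), $D(\bar q\|q^*)\le D(\bar q\|q^\circ)+\frac12E_{\bar q}U=O(1)$. So $V=V(\bar q,q^*)$ stays bounded away from one. The strategy $\max(\bar q,q^*)/(1+V)$ has both excesses at most $\log(1+V)$. Hence $\limsup\Delta_n<\log2$.

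*Case $\sigma\to\infty$.* Let $\mathcal E=\{U>1.3\,\sigma\}$. Apply Markov's inequality to (20) with $t=\pm0.2$. Both $e^{0.2}-1-0.26$ and $0.26-\sqrt e\,(1-e^{-0.2})$ are less than $-0.03$. So, for large $n$,

$$q^*(\mathcal E)\le e^{-0.03\sigma},\qquad q_a(\mathcal E^c)\le e^{-0.03\sigma}.$$

For any event $\mathcal G$, data processing gives

$$D(\bar q\|q)\ge\bar q(\mathcal G)\log\frac1{q(\mathcal G)}-H_2(\bar q(\mathcal G)),\tag{22}$$

where $H_2$ is the binary entropy. Taking $q=q_a$ and $\mathcal G=\mathcal E^c$, and using (21), we get $\limsup\bar q(\mathcal E^c)\le\eta/0.03$. Since $\eta$ is arbitrary, $\bar q(\mathcal E)\to1$.

Now let $q$ be arbitrary. By (22),

$$e^{-B(q)}\le(1+o(1))\,q(\mathcal E)^{\bar q(\mathcal E)}\le q(\mathcal E)+o(1).$$

Also $e^{-A(q)}\le q(\mathcal E^c)/q^*(\mathcal E^c)\le q(\mathcal E^c)+o(1)$. Both estimates are uniform in $q$, and their sum is (14).

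The mixture $\alpha q^*+(1-\alpha)\bar q$ has $e^{-A}\ge\alpha$ and $e^{-B}\ge1-\alpha$. Taking $\alpha=1/2$ and comparing with (14) shows that $\Delta_n\to\log2$. □

## V. Modifications of Jeffreys' Mixture

We now give the two remaining strategies of Theorem 2b). By Section IV-B, it suffices that their weights be regular and at least $w^\circ$.

For the Bayes strategy, add to $\nu_J$ an atom at zero and some extra mass near zero:

$$\tilde\nu(d\lambda)=\delta_0(d\lambda)+\Big(1+\frac{1-e^{-\lambda}}\lambda\Big)\nu_J(d\lambda).$$

Its weights are

$$\tilde a_k=1_{\{k=0\}}+v_k\Big(1+\frac{1-2^{1/2-k}}{k-1/2}\Big).$$

They are regular, and $\tilde a_0>1+1/\sqrt2>\sqrt e$. For $k\ge1$ the fraction is at least $1/(2k)$, so $\tilde a_k\ge w_k$ by (7). By Lemma 3, $\tilde q=q_{\tilde a}$ is the mixture of the prior $W_{\tilde\nu}$. The same construction applied to $\nu_J$ gives the Dirichlet$(1/2,\dots,1/2)$ prior.

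For fast updates, let $a'$ have generating function

$$G(z)=(2(1-z))^{-1/2}+2-(1-z)^{1/2}.$$

Then $a'_0=1+1/\sqrt2$ and $a'_k=v_k\big(1+\frac1{\sqrt2\,(k-1/2)}\big)$ for $k\ge1$. Again $a'$ is regular and $a'\ge w^\circ$. Set $q'=q_{a'}$. By (7) and (15), $\Lambda(a')=(\frac53+o(1))\sigma$.

Suppose that a prefix $x^t$ has counts $T_i$. Summing (5) over its continuations gives

$$q'(x^t)=\frac{(n-t)!}{n!\,Z_{n,m}(a')}\,[z^{n-t}]\prod_{i=1}^mG^{(T_i)}(z).\tag{23}$$

Let $y=(1-z)^{-1/2}$, and let $(x)_k$ denote the rising factorial. Then $G^{(k)}(z)=(1-z)^{-k}g_k(y)$, where

$$g_k(y)=2^{-1/2}(\tfrac12)_k\,y+2\cdot1_{\{k=0\}}-(-\tfrac12)_k\,y^{-1}.$$

Writing $\prod_ig_{T_i}(y)=\sum_{j=-m}^m\beta_jy^j$, we obtain

$$q'(x^t)=\frac1{n!\,Z_{n,m}(a')}\sum_{j=-m}^m\beta_j\,(t+j/2)_{n-t}.$$

The normalizer cancels in conditionals. All the factors $(t+j/2)_{n-t}$ can be tabulated backwards in $t$ with $O(nm)$ operations. Increasing one count updates the $\beta_j$ by one division and one multiplication by a Laurent polynomial with at most three terms, at cost $O(m)$. Doing this for all $m$ candidate symbols at each of the $n$ steps costs $O(nm^2)$.

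Formula (23) holds for every product strategy with its own generating function. So $q^\circ$ and $\tilde q$ can also be computed with polynomially many operations, by multiplying truncated power series.

## VI. Applications in Gambling, Prediction, and Data Compression

A gambler who bets the conditionals of $q$ ends, on every sequence, with at least $e^{-r(q)}$ times the wealth of the best constant bettor. If the outcomes are independent with law $\theta$, the gambler's expected log wealth is within $R(q)$ of that of a bettor who knows $\theta$. The same two quantities bound the excess cumulative log loss in prediction. For $m=o(n^{1/3})$, the strategy $q^\circ$ gives the best guarantee of each kind, to order $\sigma$, among jointly minimax strategies.

In compression, ignoring integer rounding, one can always spend one bit to say whether $q^*$ or $\bar q$ is used. Theorem 2d) shows that this is asymptotically optimal for $\max\{A,B\}$ when $n^{1/3}\ll m\ll n$.

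Theorem 1 also gives a finite-sample bound on the minimax redundancy, that is, on the capacity of the multinomial channel. Expanding $e^{U/2}=\prod_i\big(1+(\sqrt e-1)1_{\{T_i=0\}}\big)$ yields

$$R_n\le\log\sum_{j=0}^{m-1}\binom mj(\sqrt e-1)^jc_{n,m-j}-\frac{m-1}2.$$

The numbers $c_{n,l}$ can be computed in linear time [6]. Since $U\le d$, with strict inequality for some sequences, this bound is strictly smaller than $\log c_{n,m}$ for all $n,m\ge2$. The latter is the tightest of the three bounds in [1] that hold for every $n$. For $n=1000$ and $m=4$, the interval $[12.207,14.371]$ bits reported there narrows to $[12.207,12.387]$.

## Appendix

Let $\varepsilon(x)=\log x-\psi(x)-1/(2x)$. By Binet's formula, $\varepsilon$ is positive and strictly decreasing, and $\varepsilon(x)\sim1/(12x^2)$ as $x\to\infty$. We interpret $k\varepsilon(k)$ as zero at $k=0$.

*Lemma 1 (The expected gain from fitting one count):* For $0<\theta\le1$ and $T\sim\mathrm{Binomial}(n,\theta)$,

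$$f_n(n\theta)=\frac{(1-\theta)^n}2-E\big[T(\varepsilon(T)-\varepsilon(n))\big]-n\theta\sum_{j\ge n}\frac{(1-\theta)^j}j.\tag{24}$$

Consequently $f_n(n\theta)\le\frac12(1-\theta)^n$ on $[0,1]$. Both $|f_n(\lambda)|$ and $|f(\lambda)|$ are at most $C/(1+\lambda)$. The functions $f_n$ converge to the continuous function $f$ uniformly on bounded sets, and

$$f(\lambda)\le\tfrac12e^{-\lambda}-E\,K\varepsilon(K)\le e^{-\lambda}-\frac c{1+\lambda}.\tag{25}$$

*Proof:* Let $S_j$ be the number of successes in the first $j$ trials, and put $S=S_{n-1}$. We use the identities

$$E\,Tg(T)=n\theta\,Eg(1+S),\qquad E\frac1{1+S_{j-1}}=\frac{1-(1-\theta)^j}{j\theta}.$$

Since $\psi(x+1)-\psi(x)=1/x$, adding one trial at a time gives

$$E\psi(1+S)-\psi(n)=-\sum_{j=1}^{n-1}\frac{(1-\theta)^j}j=\log\theta+\sum_{j\ge n}\frac{(1-\theta)^j}j.$$

Now

$$E\,T\log\frac T{n\theta}=n\theta\,E\big[\log(1+S)-\log n-\log\theta\big].$$

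Substituting $\log x=\psi(x)+1/(2x)+\varepsilon(x)$ at $x=1+S$ and at $x=n$ gives (24).

Put $\lambda=n\theta$. Both subtracted terms in (24) are nonnegative. The first and third terms are at most $e^{-\lambda}$ in absolute value. The second is at most $C\,E(1+T)^{-1}\le C/(1+\lambda)$.

If $\lambda_n\to\lambda$, then Binomial$(n,\lambda_n/n)$ converges to Poisson$(\lambda)$ with bounded second moments. So $f_n(\lambda_n)\to f(\lambda)$. This gives the uniform convergence, the bound on $|f|$, and, through (24), the first inequality in (25). The second follows from

$$\tfrac12e^{-\lambda}+E\,K\varepsilon(K)\ge c\,E(1+K)^{-1}\ge c/(1+\lambda).\qquad\square$$

*Lemma 2 (Normalizers and marginals of product strategies):* Let $a$ be regular, and put $b_k(a)=Z_{n-k,m-1}(a)/Z_{n,m}(a)$.

i) For fixed $k$, $b_k(a)\sim\rho$. For large $n$, $b_k(a)\le C\rho$ for all $k\le n/2$. Both statements are uniform over sequences with the same regularity constant $M$.

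ii) If $u_k=O((k+1)^{-3/4})$, then $E_au_{T_1}=\rho\,(\sum_ka_ku_k+o(1))$.

iii) Equation (15) holds.

*Proof:* For i), allow $a$ to vary with $n$, with $M$ fixed. By passing to subsequences we may assume that $m$ is constant or that $m\to\infty$. We have $a_k=(2\pi k)^{-1/2}(1+O(1/k))$ uniformly.

Suppose that $m$ is constant. For each fixed $l\ge1$, as $j\to\infty$,

$$Z_{j,l}(a)\sim2^{-l/2}j^{l/2-1}/\Gamma(l/2).$$

This follows by induction on $l$, because each convolution is a Riemann sum for a convergent beta integral. Thus $b_k\sim\rho\,(1-k/n)^{(m-3)/2}$ uniformly for $k\le n/2$, which proves i) in this case.

Suppose that $m\to\infty$. On the open unit disk,

$$G(z)=\sum_ka_kz^k=(2(1-z))^{-1/2}+O(1).\tag{26}$$

Let $Y_1,Y_2,\dots$ be independent with law $a_ke^{-sk}/G(e^{-s})$. As $s\downarrow0$, Riemann sums show that the moments of $sY_1$ converge to those of the Gamma$(1/2)$ law. By continuity we can choose $s\sim m/(2n)$ such that $EY_1=n/m$. Then $\mathrm{Var}(sY_1)\to1/2$ and $1/G(e^{-s})\sim\sqrt{m/n}\sim\rho$.

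Let $\xi(t)=G(e^{-s+ist})/G(e^{-s})$ be the characteristic function of $sY_1$. By (26), $\xi(t)\to(1-it)^{-1/2}$ locally uniformly. For $|t|\le\pi/s$ we have $|1-e^{-s+ist}|\ge cs|t|$, so (26) also gives $|\xi(t)|\le C|t|^{-1/2}$. Hence there are constants $0<t_0<2\le t_1$ such that, for large $n$,

$$|\xi(t)|\le\begin{cases}e^{-ct^2},&|t|\le t_0,\\1-c,&t_0\le|t|\le t_1,\\|t|^{-1/4},&t_1\le|t|\le\pi/s.\end{cases}$$

The first line comes from Taylor's formula and the bounded third moment.

Put $\Sigma_l=Y_1+\dots+Y_l$ for $l\in\{m-1,m\}$. In the inversion formula

$$\Pr(\Sigma_l=j)=\frac s{2\pi}\int_{-\pi/s}^{\pi/s}\xi(t)^le^{-itsj}\,dt,$$

the integral over $|t|>t_0$ is $o(l^{-1/2})$. On the remaining range, substitute $t=u/\sqrt l$ and use dominated convergence. Uniformly in $j$, we obtain

$$\Pr(\Sigma_l=j)=\frac s{\sqrt{\pi l}}\Big(e^{-s^2(j-E\Sigma_l)^2/l}+o(1)\Big).$$

Statement i) now follows from the identity

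$$b_k=\frac{e^{-sk}}{G(e^{-s})}\cdot\frac{\Pr(\Sigma_{m-1}=n-k)}{\Pr(\Sigma_m=n)},$$

since for fixed $k$ the quantity $s(n-k-E\Sigma_{m-1})=s(n/m-k)$ is bounded.

For ii), note that $q_a(T_1=k)=a_kb_k$. Dominated convergence handles $k\le n/2$. The remaining terms contribute $O(n^{-3/4})=o(\rho)$.

For iii), put $a^{(t)}=(1-t)w+ta$ for $0\le t\le1$. Then

$$\frac{\partial}{\partial t}\Lambda(a^{(t)})=m\sum_{k\le n}(a_k-w_k)\,b_k(a^{(t)}).$$

By i), the sum over $k\le n/2$ is $\rho(\sum_k(a_k-w_k)+o(1))$, uniformly in $t$. For $k>n/2$ we have $|a_k-w_k|\le Ca^{(t)}_k/n$, so those terms total $O(1/n)=o(\rho)$. Integrating over $t$ gives (15). □

*Lemma 3 (Information of product priors):* Let $\nu$ be regular, with weights $a$. Then $q_a$ is the mixture of a prior $W_\nu$ that satisfies

$$I(W_\nu)=r_n-\frac d2+(J(\nu)+o(1))\sigma.$$

*Proof:* The measure $\nu$ is not concentrated at zero, so every $a_k$ is positive. Jensen's inequality gives $\int(1+\lambda)^{-1}d\nu\le\sum_k a_k/(k+1)<\infty$, so $f$ is integrable.

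With $S=\sum_i\lambda_i$, give $(\lambda_1,\dots,\lambda_m,x^n)$ the joint law

$$\frac{e^{-S}\prod_i\lambda_i^{T_i}\,\nu(d\lambda_i)}{n!\,Z_{n,m}(a)}.$$

The marginal law of $x^n$ is $q_a$. Given the $\lambda_i$, the law of $x^n$ is $p_\theta$ with $\theta_i=\lambda_i/S$. Let $W_\nu$ be the law of this $\theta$. By (9) and (17),

$$I(W_\nu)=r_n-\frac d2+m\,Ef_n(n\theta_1)-(H(a)+o(1))\sigma.$$

It remains to show that $Ef_n(n\theta_1)=\rho\,(\int f\,d\nu+o(1))$.

Given $x^n$, the $\lambda_i$ are independent. If $T_i=k$, then $\lambda_i$ has law $P(k|\lambda)\nu(d\lambda)/a_k$. By regularity its first two moments are

$$\frac{(k+1)a_{k+1}}{a_k}=k+O(1),\qquad\frac{(k+1)(k+2)a_{k+2}}{a_k}=k^2+O(k+1).$$

So $S$ has conditional mean $n+O(m)$ and conditional variance $O(n)$. Thus $S/n\to1$ in conditional probability, uniformly in $x^n$.

Given $T_1=k$, the law of $\lambda_1$ does not depend on $n$. By Lemma 1, $f_n(n\theta_1)-f(\lambda_1)$ is then bounded and tends to zero in probability. Lemma 2 gives, for each fixed $k$,

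$$E\big[f_n(n\theta_1)1_{\{T_1=k\}}\big]=\rho\Big(\int P(k|\lambda)f(\lambda)\,\nu(d\lambda)+o(1)\Big).$$

For the tail, Markov's inequality gives $\Pr(T_1>k_0\mid\theta)\le(n\theta_1/k_0)^{1/4}$. By Lemma 1, Jensen's inequality given $\theta$, and Lemma 2,

$$\begin{aligned}E\big[|f_n(n\theta_1)|1_{\{T_1>k_0\}}\big]&\le Ck_0^{-1/4}E(1+n\theta_1)^{-3/4}\\&\le Ck_0^{-1/4}E(1+T_1)^{-3/4}\le Ck_0^{-1/4}\rho.\end{aligned}$$

Divide by $\rho$, let $n\to\infty$, and then let $k_0\to\infty$. □

*Lemma 4 (Duality for the boundary constant):* We have

$$\sup_{\nu\text{ regular}}J(\nu)=\kappa=\inf_{\varphi\text{ strictly feasible}}F(\varphi),\qquad0.29<\kappa<0.63.$$

*Proof:* By (25), the sequence $\varphi^1=(1,0,0,\dots)$ satisfies $P\varphi^1-f\ge c/(1+\lambda)$. Mixing a feasible sequence with a small proportion of $\varphi^1$ makes it strictly feasible and changes $F$ arbitrarily little. This proves the second equality.

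Elementary calculus gives

$$\inf_{t\in\mathbb R}\{w_k(e^t-1)-a_kt\}=-h(a_k,w_k).\tag{27}$$

So for feasible $\varphi$ and regular $\nu$,

$$F(\varphi)\ge\int P\varphi\,d\nu-H(a)\ge J(\nu).$$

In particular $\kappa$ is finite. For the reverse inequality, we find a measure with $J\ge\kappa$ and then make it regular. Let $\chi_\tau(\lambda)=\min\{1,(2-\lambda/\tau)_+\}$ for $\tau\ge1$.

*Step 1: a dual measure.* We use the Lagrange multiplier theorem [7, Sec. 8.3, Theorem 1]. Suppose that a convex function $F$ on a vector space has finite infimum subject to $\mathcal C(\varphi)\le0$, where $\mathcal C$ is a convex map into an ordered normed space. Suppose also that some value of $\mathcal C$ is interior to the negative cone. Then that infimum equals $\inf_\varphi\{F(\varphi)+\ell(\mathcal C(\varphi))\}$ for some positive continuous linear functional $\ell$.

Apply this on the finitely supported sequences, with $\mathcal C(\varphi)=(1+\lambda)(f-P\varphi)$ in the space of bounded continuous functions on $[0,\infty)$. The interior condition holds at $\varphi^1$. On functions vanishing at infinity, $\ell$ is integration against a finite measure $\mu$. Let $\nu=(1+\lambda)\mu$, with weights $a$. Then

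$$\ell\big((1+\lambda)P\varphi\big)=\sum_ka_k\varphi_k.$$

By (25), $f$ is eventually negative. Positivity of $\ell$ therefore gives

$$\ell\big((1+\lambda)f\big)\le\lim_{\tau\to\infty}\int\chi_\tau f\,d\nu=\int f\,d\nu.$$

Minimizing coordinate by coordinate with (27), we get $\kappa\le J(\nu)$. In particular $H(a)<\infty$. By construction, $\int(1+\lambda)^{-1}d\nu<\infty$.

*Step 2: regular approximation.* Let $\nu_\tau=\chi_\tau\nu+(1-\chi_\tau)\nu_J$, with weights $a^\tau$. For fixed $\tau$ we have $|a_k^\tau-v_k|=O((2\tau)^k/k!)$, so $\nu_\tau$ is regular. As $\tau\to\infty$, dominated convergence gives $\int f\,d\nu_\tau\to\int f\,d\nu$ and $a^\tau_k\to a_k$. We must show that $H(a^\tau)\to H(a)$.

Write $a_k^\tau=\chi_\tau(k)a_k+(1-\chi_\tau(k))v_k+e_k$, where

$$e_k=\int P(k|\lambda)\big(\chi_\tau(\lambda)-\chi_\tau(k)\big)\,(\nu-\nu_J)(d\lambda).$$

By the Cauchy–Schwarz inequality,

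$$\sum_k\frac{e_k^2}{a_k+v_k}\le\int E\big(\chi_\tau(K)-\chi_\tau(\lambda)\big)^2\,(\nu+\nu_J)(d\lambda).\tag{28}$$

For $\lambda\le4\tau$, the integrand is at most $\lambda/\tau^2\le4/\tau$. For $\lambda>4\tau$, it is at most $\Pr(K<\lambda/2)\le4/\lambda$. So it is always at most $20/(\tau+\lambda)$, and (28) tends to zero by dominated convergence.

If $a_k>2w_k$, then $0\le a_k^\tau\le a_k+v_k\le\frac32a_k$. By convexity,

$$h(a_k^\tau,w_k)\le\max\{w_k,\,h(\tfrac32a_k,w_k)\}\le C\,h(a_k,w_k).$$

If $a_k\le2w_k$, then $a_k+v_k\le3w_k$. Here we use $h(x,y)\le(x-y)^2/y$, together with $h(x,y)\ge(x-y)^2/(4y)$ for $x\le2y$. In both cases, with an absolute constant $C$,

$$h(a_k^\tau,w_k)\le C\Big(h(a_k,w_k)+h(v_k,w_k)+\frac{e_k^2}{a_k+v_k}\Big).$$

The first two terms are summable and do not depend on $\tau$, and the sum of the third tends to zero. With termwise convergence this gives $H(a^\tau)\to H(a)$. Thus $J(\nu_\tau)\to J(\nu)\ge\kappa$.

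*Step 3: numerical bounds.* By (25), the sequence $(\frac12,-\varepsilon(1),0,\dots)$ is feasible. Here $\varepsilon(1)=\gamma-\frac12$, where $\gamma$ is Euler's constant. Hence

$$\kappa\le\sqrt e-1-e^{-1}(1-e^{1/2-\gamma})<0.63.$$

For the lower bound, let $\lambda$ have the Gamma law with shape $1/2$ and rate $s$. Given $K$, it has shape $K+1/2$ and rate $1+s$. Since $EK=1/(2s)$,

$$Ef(\lambda)=\frac12-\frac{\log(1+s)}{2s}+E\,K\big(\psi(K+\tfrac12)-\log K\big)\ge0.$$

So $\int e^{-s\lambda}f\,d\nu_J\ge0$, and letting $s\downarrow0$ gives $\int f\,d\nu_J\ge0$. Taking $\nu=\nu_J+(\sqrt e-1/\sqrt2)\delta_0$, we obtain

$$\kappa\ge J(\nu)\ge\sqrt e-1-\frac1{2\sqrt2}-\sum_{k\ge1}h(v_k,w_k).$$

By (7) and the monotonicity of $w_k/v_k$, the last sum is at most

$$\Big(1-\frac{v_1}{w_1}\Big)\sum_{k\ge1}(w_k-v_k)=\Big(1-\frac e{2\sqrt2}\Big)\Big(\frac1{\sqrt2}-\frac23\Big)<0.002.$$

Therefore $\kappa>0.29$. □

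*Lemma 5 (From Poisson to binomial feasibility):* If $\varphi$ is strictly feasible, then for all large $n$ and all $\theta\in[0,1]$,

$$E\varphi_T\ge f_n(n\theta),\qquad T\sim\mathrm{Binomial}(n,\theta).$$

*Proof:* Let $\varphi$ vanish beyond $k_0$, and take $n\ge2k_0+2$. Keep only the term $T=k_0+1$ in the expectation in (24). For $\theta>0$ this gives

$$E\varphi_T-f_n(n\theta)\ge c\Pr(T=k_0+1)-\big(\max_k|\varphi_k|+\tfrac12\big)\Pr(T\le k_0),$$

where $c=(k_0+1)(\varepsilon(k_0+1)-\varepsilon(k_0+2))>0$. For $k\le k_0$,

$$\Pr(T=k)\le\frac{2k_0+2}{n\theta}\Pr(T=k+1).$$

So the claim holds whenever $n\theta\ge\tau$, for some $\tau$ that depends only on $\varphi$.

On $0\le n\theta\le\tau$, the difference $E\varphi_T-f_n(n\theta)$ is uniformly approximated by $(P\varphi-f)(n\theta)$ as $n\to\infty$. The function $P\varphi-f$ is continuous and positive, so it has a positive minimum on $[0,\tau]$. The claim follows. □

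## References

[1] M. Baniasadi, A. Favano, L. Barletta, and A. Dytso, "Sharper capacity bounds for the multinomial channel: Extended version," arXiv:2612.21294, 2026.

[2] A. R. Barron, T. Roos, and K. Watanabe, "Bayesian properties of normalized maximum likelihood and its fast computation," in *Proc. IEEE Int. Symp. Information Theory*, 2014; arXiv:1401.7116.

[3] M. Cheraghchi and J. Ribeiro, "Improved upper bounds and structural results on the capacity of the discrete-time Poisson channel," *IEEE Trans. Inform. Theory*, vol. 65, 2019.

[4] L. D. Davisson and A. Leon-Garcia, "A source matching approach to finding minimax codes," *IEEE Trans. Inform. Theory*, vol. IT-26, pp. 166–174, 1980.

[5] A. Favano, M. Baniasadi, I. Zieder, L. Barletta, and A. Dytso, "The binomial channel: On capacity, optimal inputs, and beta-binomial approximation," arXiv:2607.02683, 2026.

[6] P. Kontkanen and P. Myllymäki, "A linear-time algorithm for computing the multinomial stochastic complexity," *Inform. Process. Lett.*, vol. 103, pp. 227–233, 2007.

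[7] D. G. Luenberger, *Optimization by Vector Space Methods*. New York: Wiley, 1969.

[8] A. Martinez, "Spectral efficiency of optical direct detection," *J. Opt. Soc. Amer. B*, vol. 24, 2007.

[9] G. A. Miller, "Note on the bias of information estimates," in *Information Theory in Psychology*, H. Quastler, Ed. Glencoe, IL: Free Press, 1955.

[10] A. Orlitsky and N. P. Santhanam, "Speaking of infinity," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[11] T. Schürmann, "A note on entropy estimation," arXiv:1503.05911, 2015.

[12] G. I. Shamir, "On the MDL principle for i.i.d. sources with large alphabets," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[13] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inform. Transm.*, vol. 23, no. 3, 1987.

[14] W. Szpankowski, "On asymptotics of certain recurrences arising in universal coding," *Probl. Inform. Transm.*, vol. 34, no. 2, 1998.

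[15] W. Szpankowski and M. J. Weinberger, "Minimax pointwise redundancy for memoryless models over large alphabets," *IEEE Trans. Inform. Theory*, vol. 58, no. 7, 2012.

[16] J. Takeuchi and A. R. Barron, "Asymptotically minimax regret by Bayes mixtures," arXiv:2406.17929, 2024.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[18] K. Watanabe and T. Roos, "Achievability of asymptotic minimax regret by horizon-dependent and horizon-independent strategies," *J. Mach. Learn. Res.*, vol. 16, pp. 2357–2375, 2015.

[19] Q. Xie and A. R. Barron, "Minimax redundancy for the class of memoryless sources," *IEEE Trans. Inform. Theory*, vol. 43, pp. 646–657, 1997.

[20] Q. Xie and A. R. Barron, "Asymptotic minimax regret for data compression, gambling, and prediction," *IEEE Trans. Inform. Theory*, vol. 46, pp. 431–445, 2000.

[21] X. Yang and A. R. Barron, "Large alphabet compression and predictive distributions through Poissonization and tilting," arXiv:1401.3760, 2014.
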